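# Singularly Perturbed Linear Stochastic Hybrid Systems with Random Timers: Stability, Instability and Recurrence via the Reduced Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the singular limit of the almost-sure Lyapunov exponents for a class of two-time-scale linear stochastic hybrid systems that includes Markov jump linear systems. The mode follows a finite irreducible Markov chain, each boundary layer is Hurwitz, and jumps are triggered by a bounded random timer. We assume that the reduced jump matrices are uniformly invertible and that short dwell times, if they occur, have a mildly regular density. We prove that the slow exponents converge to those of the reduced system, at a Hölder rate for simple exponents. No minimum dwell time, interconnection inequality, or irreducibility of the matrices is required. Consequently, when the top reduced exponent is nonzero, its sign decides both stability in probability and recurrence for all small values of the perturbation parameter. It also decides local stability in probability under quadratically small nonlinearities. Two examples show that neither the invertibility nor the density assumption can be dropped.

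*Keywords:* Stochastic hybrid systems, singular perturbations, Lyapunov exponents, recurrence.

## 1. Introduction

For a linear ordinary differential equation with a Hurwitz boundary layer, the slow eigenvalues converge to the eigenvalues of the reduced system as the small parameter $\varepsilon$ tends to zero (Kokotović et al., 1986, Ch. 2). Outside the critical case, the reduced model therefore predicts instability as well as stability.

For hybrid systems, most of the theory gives sufficient conditions for stability, as in Sanfelice and Teel (2011). Under worst-case switching, the limit of the maximal Lyapunov exponent need not be that of the reduced model, and it has been estimated through auxiliary systems (Chitour et al., 2023; Haidar et al., 2025). Markov jump systems have been studied in the mean-square sense (Dragan et al., 1999), which is more demanding than stability in probability. Poveda (2023) introduced singularly perturbed stochastic hybrid dynamical systems (SP-SHDS) and certified their stability in probability and recurrence by composite Foster functions. Poveda and Abdelgalil (2025) developed that approach further. Their conditions are sufficient, and they leave open whether the reduced system *decides* these properties.

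For linear systems this is a question about the continuity of Lyapunov exponents, which is delicate even for regular perturbations.

- For compactly supported products of independent invertible matrices, continuity was proved by Furstenberg and Kifer (1983) under irreducibility, by Bocker-Neto and Viana (2017) in dimension two, and by Avila et al. (2023) in general. Malheiro and Viana (2015) treated Markov products in dimension two.
- Pointwise Hölder estimates at simple exponents are due to Tall and Viana (2020) in dimension two and to Barrientos (2026) in every dimension. See also Barreto et al. (2026) and, for bundle isomorphisms, arXiv:2612.34039.
- For non-invertible matrices, Freijo and Duarte (2022) work within a class of constant rank, while Duarte and Graxinha (2025) assume quasi-irreducibility and moment bounds.

A singular perturbation falls outside these results for two reasons. First, the transition matrices lose rank in the limit. Second, two jumps may occur within time $O(\varepsilon)$ of each other, and this rare event produces matrices far from those of the reduced model. Loss of rank and rare large perturbations are both known to cause discontinuity (Avila et al., 2023, Sec. 1; Kifer, 1982).

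Our main contribution is to prove convergence of the whole slow Lyapunov spectrum, in every dimension, for timer-driven linear SP-SHDS with invertible reduced jumps and regular short dwell times (Theorem 1). For Markov jump systems, the last two conditions hold automatically. Outside the critical case, we obtain a necessary and sufficient condition for stability in probability and for recurrence (Theorem 2), and a local version for nonlinear systems (Theorem 3).

The proof borrows several ideas. The exceptional invariant subspace comes from Furstenberg and Kifer (1983), and the contraction of Hölder seminorms from Le Page (1989). The induction on the dimension of subspaces and the function $\Theta$ of Section 5.3 are modeled on Avila et al. (2023), whose coupling constructions we replace by a second-moment count. The function in Section 5.4 has the composite form used by Saberi and Khalil (1984) and Poveda (2023). Short dwell times are removed by a Lindeberg-type replacement based on an inequality of Nazarov (1994).

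## 2. Preliminaries

### 2.1 Notation

We write $|y|_{\mathcal A}$ for the Euclidean distance from $y$ to $\mathcal A$, $\|\cdot\|$ for the operator norm, $\wedge^p$ for the $p$-th exterior power, and $|S|$ for the Lebesgue measure of $S\subset\mathbb R$. The letters $K,c$ denote positive constants that may change from line to line.

### 2.2 Basic Notions on Stochastic Hybrid Systems

Solutions $y(t,j)$ and stability notions are those of Teel (2013). A compact set $\mathcal A$ is *Lyapunov stable in probability* if for all $r,\rho>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $\mathcal A$ remain within $r$ of it with probability at least $1-\rho$. It is *uniformly globally asymptotically stable in probability* (UGASp) if, in addition:

- for all $\delta,\rho>0$, the same bound holds for some $r$;
- for all $\delta,r,\rho>0$, the same bound holds on $t+j\ge t^*$, for some $t^*=t^*(\delta,r,\rho)$.

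For systems whose maximal solutions are complete, a bounded, relatively open set is *uniformly globally recurrent* (UGR) if the probability of hitting it by hybrid time $t^*$ tends to one as $t^*\to\infty$, uniformly over bounded sets of initial conditions.

### 2.3 Lyapunov Exponents

Let $v_1,v_2,\dots$ be i.i.d. with law $\mu$. Let $q_k=\phi(q_{k-1},v_k)$ be an irreducible Markov chain on a finite set $Q$, with stationary law $\pi$. We write $\mathbb E_q$ when $q_0=q$ and $\mathbb E$ when $q_0\sim\pi$, and we set $\mathcal F_k=\sigma(q_0,v_1,\dots,v_k)$.

A *cocycle* is a bounded measurable matrix function $g(q,v)$. Put $g_k=g(q_{k-1},v_k)$ and $g^{(k)}=g_k\cdots g_1$. In one-step formulas we write $g,q^+$ for $g_1,q_1$. By the subadditive ergodic theorem, the singular values of $g^{(k)}$ have almost-sure exponential rates $\lambda_1(g)\ge\lambda_2(g)\ge\cdots$ in $[-\infty,\infty)$, which do not depend on $q_0$. Moreover,

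$$\sum_{i\le p}\lambda_i(g)=\lambda_1(\wedge^pg)=\lim_k\tfrac1k\mathbb E\log\|\wedge^pg^{(k)}\|=\inf_k\tfrac1k\mathbb E\log\|\wedge^pg^{(k)}\|. \tag{1}$$

We use three known facts.

**(F1)** The top exponent of a block-triangular cocycle is the larger of the top exponents of its two diagonal blocks (Furstenberg and Kifer, 1983; Gerencsér et al., 2008).

**(F2)** Let $f$ solve a scalar homogeneous linear ODE of order at most $d$, with constant coefficients and characteristic roots bounded by $K_0$. Then $\sup_{[0,1]}|f|\le K|S|^{-d}\sup_S|f|$ for every $S\subset[0,1]$ of positive measure, where $K=K(d,K_0)$. This is the Turán–Nazarov inequality (Nazarov, 1994), extended to repeated roots by passing to the limit.

**(F3)** If $|\xi|\le K$ and $\mathbb E\xi\le-1$, then $\mathbb Ee^{s\xi}\le1-s/2$ for $0<s\le s_0(K)$, by Taylor's formula.

## 3. A Class of Singularly Perturbed SHDS

The state consists of $y=(x,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, a mode $q\in Q$, and a timer $\tau\in[0,T]$. The dynamics are

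$$\tau\in[0,T]:\quad \dot x=A^{11}_qx+A^{12}_qz,\quad \varepsilon\dot z=A^{21}_qx+A^{22}_qz,\quad \dot q=0,\quad\dot\tau=-1, \tag{2a}$$

$$\tau=0:\quad y^+=J(q,v^+)y+b(q,v^+),\quad q^+=\phi(q,v^+),\quad\tau^+=\theta(q,v^+),\quad v\sim\mu. \tag{2b}$$

Here $\phi$ is as in Section 2.3, the maps $J,b,\theta$ are bounded and measurable, and $\theta$ takes values in $(0,T]$. The matrices $J$ may be singular and may mix slow and fast states. Maximal solutions are unique and complete. The target set is $\tilde{\mathcal A}=\{0\}\times Q\times[0,T]$.

### 3.1 Boundary Layer Dynamics

**Assumption 1.** Every $A^{22}_q$ is Hurwitz. □

The quasi-steady state in mode $q$ is then $z=M_qx$, where $M_q=-(A_q^{22})^{-1}A_q^{21}$.

### 3.2 Reduced Stochastic Hybrid Dynamics

The reduced system has the same mode and timer, and

$$\dot x=\tilde A_qx,\qquad x^+=\tilde J(q,v^+)x, \tag{3}$$

where $\tilde A_q=A_q^{11}+A_q^{12}M_q$ and $\tilde J=J^{11}+J^{12}M_q$. We evaluate the jump at the quasi-steady state, whereas Poveda (2023) allows every value of $z$ in the jump set.

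**Assumption 2.** The matrices $\tilde J(q,v)$ have uniformly bounded inverses. □

### 3.3 Dwell-Time Condition

**Assumption 3.** There are $t_0,K>0$ and $\alpha\in(0,1]$ such that, for each $q$, the conditional law of $\theta(q,v)$ given $(\phi(q,v),J(q,v))$ almost surely gives mass at most $K|S|^\alpha$ to every Borel set $S\subset[0,t_0]$. □

This holds if there is a minimum dwell time. By Hölder's inequality, it also holds if the conditional laws have densities on $[0,t_0]$ that are bounded in $L^p$ for some $p>1$.

**Remark 1 (Markov jump systems).** Suppose the flow matrices switch according to a finite irreducible continuous-time Markov chain, and $y$ does not jump. At each expiry of the timer, draw an exponential holding time $\xi$ for the mode about to be used, and set $\theta=\min\{\xi,1\}$. Append to the mode a bit recording whether $\xi<1$, and make a true transition at the next expiry only in that case. By lack of memory, this represents the system in the form (2), with $J=I$. Assumptions 2 and 3 then hold automatically.

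## 4. Main Results

### 4.1 Convergence of the Lyapunov Spectrum

When $b=0$, one jump followed by one flow interval acts on the states of (2) and (3) through the cocycles

$$g^\varepsilon=e^{\theta A^\varepsilon_{q^+}}J,\qquad \tilde g=e^{\theta\tilde A_{q^+}}\tilde J,$$

where $\dot y=A_q^\varepsilon y$ is the flow (2a). Write $\lambda_i(\varepsilon)$ and $\tilde\lambda_i$ for their exponents, and $\Lambda_p(\varepsilon)$ and $\tilde\Lambda_p$ for the sums of the first $p$ exponents. Division by $\mathbb E\theta$ converts these into rates per unit time.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are $K,c,\beta>0$ such that:*

*(a) $\lim_{\varepsilon\to0}\lambda_i(\varepsilon)=\tilde\lambda_i$ for $i\le n_1$, and $\lambda_i(\varepsilon)\le-c/\varepsilon$ for $i>n_1$ and all small $\varepsilon$.*

*(b) If $p=n_1$, or if $p<n_1$ and $\tilde\lambda_p>\tilde\lambda_{p+1}$, then $|\Lambda_p(\varepsilon)-\tilde\Lambda_p|\le K\varepsilon^\beta$ for all small $\varepsilon$. In particular, $\lambda_i(\varepsilon)=\tilde\lambda_i+O(\varepsilon^\beta)$ whenever $\tilde\lambda_i$ is simple.* □

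### 4.2 Stability in Probability and Recurrence

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\tilde\lambda_1\ne0$. There is $\varepsilon^*>0$ such that, for each $\varepsilon\in(0,\varepsilon^*)$ and each bounded $b$, the following are equivalent:*

*(a) $\tilde\lambda_1<0$.*

*(b) The reduced system (3) renders $\{0\}\times Q\times[0,T]$ UGASp.*

*(c) System (2), with $b$ replaced by zero, renders $\tilde{\mathcal A}$ UGASp.*

*(d) System (2) has a bounded, relatively open UGR set.*

*If they fail, then for every initial $(q,\tau)$ and Lebesgue-almost every initial $y$, the solution of (2) tends to infinity almost surely.* □

Now replace the right-hand sides for $\dot x$, $\varepsilon\dot z$ and $y^+$ in (2) by nonlinear maps. Let the flow maps be locally Lipschitz, and let the jump map be locally bounded, continuous in $y$, and measurable in $v$.

**Theorem 3.** *Suppose these maps differ from those of (2) with $b=0$ by at most $K|y|^2$ for $|y|\le1$, uniformly in $(q,v)$. Suppose the linear part satisfies Assumptions 1–3. Then, for all sufficiently small $\varepsilon$:*

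*(a) If $\tilde\lambda_1<0$, then $\tilde{\mathcal A}$ is Lyapunov stable in probability, and the probability of converging to it tends to one as $y(0,0)\to0$.*

*(b) If $\tilde\lambda_1>0$, then $\tilde{\mathcal A}$ is not Lyapunov stable in probability.* □

### 4.3 The Role of the Assumptions

Both examples below have one mode, $b=0$, and $\tilde\lambda_1=\log2$. In both, $\lambda_1(\varepsilon_k)=-\infty$ along a sequence $\varepsilon_k\to0$. By Lemma 4 below, the full system is UGASp along that sequence, although the reduced system is exponentially unstable.

**Example 1 (only Assumption 2 fails).** This adapts an example in Avila et al. (2023, Sec. 1). Let $x,z\in\mathbb C\simeq\mathbb R^2$, $\theta\equiv1$, and

$$\dot x=\mathrm iz,\qquad\varepsilon\dot z=-z,\qquad x^+=z^+=2p_v(x),$$

where $p_v$ is the identity or the real part, with equal probabilities. Each flow interval after a jump multiplies $x$ by $c_\varepsilon=1+\mathrm i\varepsilon(1-e^{-1/\varepsilon})$. For large $k$, choose $\varepsilon_k$ with $k\arg c_{\varepsilon_k}=\pi/2$. Two real-part jumps separated by $k-1$ identity jumps then annihilate the state, and this pattern occurs almost surely.

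**Example 2 (only Assumption 3 fails).** Let $x,z\in\mathbb R$, let $\theta=1/k$ with probability $2^{-k}$ for $k\ge1$, and let

$$\dot x=0,\qquad\varepsilon\dot z=-z,\qquad x^+=z^+=2x-4z.$$

The jump that ends a dwell time $\theta$ multiplies $x$ by $2-4e^{-\theta/\varepsilon}$. For $\varepsilon_k=1/(k\log2)$, this factor vanishes when $\theta=1/k$. Here $1/\theta$ has moments of all orders, so no such moment condition can replace Assumption 3.

## 5. Proofs

The central estimate concerns perturbations that may increase the rank of a cocycle. For invertible i.i.d. products, estimates of this kind are due to Barrientos (2026). We do not use that result.

**Proposition 1.** *Let $X\neq\{0\}$ be a subspace of a Euclidean space $Y$. Let $h$ be a cocycle on $Y$ with range in $X$, such that $a=h|_X$ has a uniformly bounded inverse. Assume $\dim X=1$ or $\lambda_1(a)>\lambda_2(a)$. Given $K_0$, there are $K,\beta,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and every cocycle $g$ on $Y$ with $\|g\|\le K_0$:*

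*(a) if $\|g-h\|\le\kappa$ everywhere, then $\lambda_1(g)\ge\lambda_1(a)-K\kappa^\beta$;*

*(b) if $\mathbb E\|g-h\|\le\kappa$, then $\lambda_1(g)\le\lambda_1(a)+K\kappa^\beta$.*

We first deduce Theorem 1, and then prove the proposition in Sections 5.2–5.4.

### 5.1 Short Dwell Times and the Proof of Theorem 1

The next lemma says that a fast transient rarely cancels the slow part of a product, whatever the other factors are.

**Lemma 1.** *Let $\Psi(t)=\operatorname{diag}(e^{tS},e^{tB/\varepsilon})$ and $\Pi=\operatorname{diag}(I,0)$ be $d\times d$ matrices, with $\|S\|,\|B\|,\|B^{-1}\|\le K_0$. There are $K,\varepsilon_0>0$, depending only on $d$ and $K_0$, such that*

$$\big|\{t\in[0,1]:\|U\Psi(t)U'\|\le\delta\|U\Pi U'\|\}\big|\le K\delta^{1/(2d)}$$

*for all $\varepsilon\le\varepsilon_0$, all $\delta>0$, and all matrices $U,U'$ with $U\Pi U'\ne0$.*

*Proof.* Normalize $\|U\Pi U'\|=1$. Call the set $\mathcal S$, and assume $m=|\mathcal S|>0$. Choose unit vectors $\xi,\xi'$ with $\xi^\top U\Pi U'\xi'=1$. Split $f(t)=\xi^\top U\Psi(t)U'\xi'$ as $f_s+f_b$, according to the two blocks. Then $f_s(0)=1$, and $|f|\le\delta$ on $\mathcal S$.

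Cover $[0,1]$ by at most $2/\varepsilon$ consecutive intervals of length $\varepsilon$. Those in which $\mathcal S$ has density at least $m/4$ together contain at least half of $\mathcal S$. Let $I$ be one of them, and rescale it to unit length. In the rescaled variable, $f$ is annihilated by $p_s(\partial)p_b(\partial)$, where $p_s,p_b$ are the characteristic polynomials of $\varepsilon S$ and $B$. By (F2), $\sup_I|f|\le Km^{-d}\delta$. The rescaled derivatives of order less than $d$ satisfy the same bound, by compactness of the sets of coefficients and of normalized initial data.

For small $\varepsilon$, the roots of $p_s$ are uniformly separated from those of $p_b$. Bézout's identity therefore gives a polynomial $w$ of degree less than $d$, with bounded coefficients, such that $w\equiv1\pmod{p_s}$ and $w\equiv0\pmod{p_b}$. Then $f_s=w(\partial)f$, so $\sup_I|f_s|\le Km^{-d}\delta$.

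This bound on $f_s$ holds on a subset of $[0,1]$ of measure at least $m/2$. Applying (F2) to $f_s$ in the original variable gives $1\le Km^{-2d}\delta$. ∎

*Proof of Theorem 1.* By Chang's decoupling transformation (Kokotović et al., 1986, Ch. 2), each mode has linear coordinates, $O(\varepsilon)$-close to $(x,z-M_qx)$, in which

$$A_q^\varepsilon=\operatorname{diag}\big(\tilde A_q+O(\varepsilon),\ \varepsilon^{-1}(A^{22}_q+O(\varepsilon))\big).$$

Using these coordinates does not change the exponents. The jump matrix becomes $J^\varepsilon=J^0+O(\varepsilon)$, where the upper left block of $J^0$ is $\tilde J$. With $g^0=\operatorname{diag}(e^{\theta\tilde A_{q^+}},0)J^0$, we have

$$\|g^\varepsilon-g^0\|\le K(\varepsilon+e^{-c\theta/\varepsilon}). \tag{4}$$

Fix $p\le n_1$. Put $Y=\wedge^p\mathbb R^{n_1+n_2}$, $X=\wedge^p(\mathbb R^{n_1}\times\{0\})$, $g=\wedge^pg^\varepsilon$ and $h=\wedge^pg^0$. Then $h$ has range in $X$, and $a=h|_X=\wedge^p\tilde g$ has a bounded inverse by Assumption 2.

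Since $\theta>0$, (4) shows that $g\to h$ pointwise and boundedly. Also $\|h^{(k)}\|\le K\|a_k\cdots a_2\|$. Applying Fatou's lemma in (1) for fixed $k$, and then letting $k\to\infty$, gives

$$\limsup_{\varepsilon\to0}\Lambda_p(\varepsilon)\le\tilde\Lambda_p. \tag{5}$$

Now let $p$ be as in part (b), so that Proposition 1 applies. By (4) and Assumption 3, $\mathbb E\|g-h\|\le K\varepsilon^{\alpha/2}$. Proposition 1(b) gives the upper bound in (b).

For the lower bound, write $g=\Psi_{q^+}(\theta)\wedge^pJ^\varepsilon$. Relative to $X\oplus X^\perp$, each $\Psi_q$ has the form required by Lemma 1. Indeed, its matrix $B$ converges as $\varepsilon\to0$, and the eigenvalues of the limit are nonempty sums of eigenvalues of $A_q^{22}$. Define $\hat g$ by replacing $\Psi_{q^+}(\theta)$ with $\Pi$ whenever $\theta\le\sqrt\varepsilon$. Then $\|\hat g-h\|\le K\sqrt\varepsilon$ everywhere, so Proposition 1(a) gives

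$$\lambda_1(\hat g)\ge\tilde\Lambda_p-K\varepsilon^{\beta/2}.$$

Pass from $g^{(k)}$ to $\hat g^{(k)}$ by changing one factor at a time. Conditionally on all the modes and jump matrices, the dwell times are independent and satisfy the bound of Assumption 3. When changing the $j$-th factor, condition also on the other dwell times. The product then has the form $U\Psi(\theta_j)U'$, with $U,U'$ fixed. The change increases its log-norm by at most

$$\Delta=\mathbb I_{\{\theta_j\le\sqrt\varepsilon\}}\log^+\frac{\|U\Pi U'\|}{\|U\Psi(\theta_j)U'\|},$$

where $\Delta=0$ if $U\Pi U'=0$. By Lemma 1, with $d=\dim Y$, the conditional probability that $\Delta>r$ is at most $K\min\{\sqrt\varepsilon,e^{-r/(2d)}\}^\alpha$. Integration over $r>0$ gives $\mathbb E\Delta\le K\varepsilon^{\alpha/3}$. Therefore

$$\mathbb E\log\|\hat g^{(k)}\|\le\mathbb E\log\|g^{(k)}\|+Kk\varepsilon^{\alpha/3}.$$

Thus $\Lambda_p(\varepsilon)\ge\lambda_1(\hat g)-K\varepsilon^{\alpha/3}$, which proves (b) after decreasing $\beta$.

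Set $\Lambda_0=\tilde\Lambda_0=0$. The function $p\mapsto\Lambda_p(\varepsilon)$ is concave. The function $p\mapsto\tilde\Lambda_p$ is affine between consecutive indices that are zero or covered by (b). Hence $\Lambda_p(\varepsilon)\ge\tilde\Lambda_p-K\varepsilon^\beta$ for every $p\le n_1$. Together with (5), this proves the convergence in (a).

Finally, $\|\wedge^{n_1+1}g^\varepsilon\|\le Ke^{-c\theta/\varepsilon}$, so $\Lambda_{n_1+1}(\varepsilon)\le K-c\,\mathbb E\theta/\varepsilon$. Since $\Lambda_{n_1}(\varepsilon)$ is bounded, the remaining claim follows. ∎

### 5.2 Structure of the Limit Cocycle

We now work in the setting of Proposition 1, and write $\lambda=\lambda_1(a)$.

A family of subspaces $E_q\subset X$ is *invariant* if $a(q,v)E_q\subset E_{\phi(q,v)}$ for every $q$ and almost every $v$. Its members have equal dimension, because $a$ is invertible and the chain is irreducible. The invariant families on which $a$ has top exponent less than $\lambda$ are closed under sums. Let $E=(E_q)$ be the largest one, called the *equator*, and let $n_E<\dim X$ be its dimension. We discard the null set of inputs on which invariance fails.

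Let $\bar y$ denote the orthogonal projection of $y$ onto $\bar X_q=X\cap E_q^\perp$. Let $\bar a:\bar X_q\to\bar X_{q^+}$ be the quotient cocycle, so that $\overline{ax}=\bar a\bar x$ for $x\in X$. It has a bounded inverse, and $\lambda_1(\bar a)=\lambda$ by (F1). We claim that

$$\tfrac1k\mathbb E_q\log|\bar a^{(k)}u|\to\lambda\quad\text{uniformly over }q\text{ and unit }u\in\bar X_q. \tag{6}$$

The upper bound is clear. Suppose the lower bound fails, and consider the Feller chain formed by the mode and the direction of $\bar a^{(k)}u$. A limit of its averaged laws is a stationary measure under which $\chi(q,u)=\mathbb E_q\log|\bar au|$ has mean less than $\lambda$. Some ergodic stationary measure therefore has mean $\lambda'<\lambda$.

The spans of the supports of its fibers form a nonzero invariant family for $\bar a$. By Birkhoff's theorem, each span has a basis of vectors with almost-sure growth rate $\lambda'$. By (F1), the preimage of this family in $X$ has top exponent less than $\lambda$. This contradicts the maximality of $E$ and proves (6).

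Group the inputs into blocks of length $N$, with $N$ coprime to the period of the chain. This preserves irreducibility, multiplies all exponents by $N$, and changes $\kappa$ by a constant factor. Taking $N$ large and using (6) and the simplicity of $\lambda$, we may assume that, for all $q$ and all unit $u\in\bar X_q$,

$$\mathbb E_q\log\|a|_E\|+3\le\min\{\lambda,\chi(q,u)\}, \tag{7}$$

$$\mathbb E_q\log\|\wedge^2\bar a\|+1\le2\chi(q,u). \tag{8}$$

Condition (7) is void if $n_E=0$, and (8) is void if $\dim\bar X_q=1$.

**Lemma 2.** *There is a Hölder continuous function $\psi(q,u)$ of the mode and the direction of $u\in\bar X_q$ such that, for unit $u$,*

$$\mathbb E_q\big[\log|\bar au|+\psi(q^+,\bar au)\big]=\lambda+\psi(q,u).$$

*Proof.* In the projective metric $|u\wedge u'|$, the map $\bar a$ multiplies the distance between the directions of unit vectors $u,u'$ by at most $\|\wedge^2\bar a\|/(|\bar au||\bar au'|)$. By (8) and (F3), the transition operator $\mathcal P$ strictly contracts the fiberwise $s$-Hölder seminorm for some $s>0$. Thus $I-\mathcal P$ is invertible on Hölder functions modulo functions of $q$ alone.

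We can therefore choose $\psi$ so that $\chi+\mathcal P\psi-\psi$ depends only on $q$. Adding to $\psi$ a solution of the Poisson equation of the finite chain makes this expression constant. By (6), the constant is $\lambda$. ∎

### 5.3 Recurrence Away from the Equator

A perturbed trajectory can lose growth by staying close to $E$. We show that it spends little time there.

Assume $n_E\ge1$ and $\|g-h\|\le\kappa$. Define $\ell$ by $\kappa=e^{-(2n_E+4)\ell}$. Throughout, $\ell$ is sufficiently large, and constants are independent of $\ell$ and $g$. We write $|y|_E$ for the distance to the equator of the current mode.

A subspace $F\subset Y$ of dimension $r\in\{1,\dots,n_E+1\}$ is *admissible* if

$$|y|_X\le\gamma_r|y|\quad\text{for all }y\in F,\qquad \gamma_r=e^{-2(n_E+2-r)\ell}.$$

Its *depth* is

$$D(q,F)=-\log\max\{|y|_{E_q}:y\in F,\ |y|=1\}\in[0,\infty].$$

Let $y$ belong to an admissible subspace $F$, and let $x$ be its projection onto $X$. Then $|gy-ax|\le Ke^{-2\ell}|y|$ and $|gy|_X\le\kappa|y|$. Hence $|gy|\ge|y|/K$, and $gF$ is admissible and has the same dimension as $F$. If $u\in\bar X_q$ is a unit vector with $\bar y\in\mathbb Ru$, we also have

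$$|gy|_E\ge|\bar au|\,\big(|y|_E-Ke^{-2\ell}|y|\big). \tag{9}$$

Decomposing $y$ along $E_q$ and its orthogonal complement gives

$$|gy|_E\le K|y|_E+\kappa|y|,\qquad |gy|\le\|a|_E\|\big(|y|+K|y|_E+K\kappa|y|\big). \tag{10}$$

The variable $\zeta(u)=\log|\bar au|-\log\|a|_E\|$ is bounded, and its mean is at least 3 by (7). If $D=D(q,F)\le\ell+1$, applying (9) and (10) to a vector that realizes the depth gives

$$D(q^+,gF)\le D-\zeta(u)+Ke^{-D}.$$

Write $F_k=g^{(k)}F$ and $D_k=D(q_k,F_k)$. It follows that $D_{k+1}\le D_k+K$ whenever $D_k\le\ell+1$. By (F3), there are also $L_0\ge1$ and $\beta_0>0$ such that, whenever $L_0\le D_k\le\ell+1$,

$$\mathbb E[D_{k+1}\mid\mathcal F_k]\le D_k-1,\qquad\mathbb E[e^{\beta_0D_{k+1}}\mid\mathcal F_k]\le e^{\beta_0D_k}. \tag{11}$$

At much greater depths, the perturbation can overcome this drift. The next lemma nevertheless controls the time spent there.

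**Lemma 3.** *For each $r\in\{1,\dots,n_E+1\}$ there are $L_r\ge L_0$ and $K_r$ with the following property. For every mode $q$, admissible $F$ of dimension $r$ with $D_0\le\ell$, level $L\in[L_r,\ell/2]$, and bounded stopping time $\nu$,*

$$\mathbb E_q\sum_{k<\nu}\mathbb I_{\{D_k>L\}}\le K_r(1+D_0)+K_rLe^{-\beta_0L}\,\mathbb E_q\nu. \tag{12}$$

*Proof.* We use downward induction on $r$. A subspace of dimension $n_E+1$ contains a unit vector orthogonal to $E_q$, so its depth is zero and (12) is trivial.

Assume the result for $r+1$. For $L_r$ to be chosen, let

$$\sigma(F)=\inf\{k\ge0:D_k\le L_r\}.$$

In Steps 1 and 2 we prove, for admissible $F$ of dimension $r$ with $D_0\le\ell$, that

$$\mathbb E_q\sigma(F)\le K(1+D_0). \tag{13}$$

We may assume $D_0>L_r$.

*Step 1: two separated subspaces cannot both stay deep.* Let $F'$ be admissible of dimension $r$, with $D(q,F')>D_0+1$. Drive $F$ and $F'$ by the same inputs. We claim that

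$$\mathbb E_q\min\{\sigma(F),\sigma(F')\}\le K(1+D_0). \tag{14}$$

Choose a unit $y\in F$ with $|y|_E=e^{-D_0}$. Put $y_k=g^{(k)}y/|g^{(k)}y|$, and let $w_k$ be the component of $y_k$ orthogonal to $F'_k$. Then

$$|w_0|\ge|w_0|_E\ge e^{-D_0}-e^{-D_0-1}\ge\tfrac12e^{-D_0},\qquad|w_0|_X\le2\gamma_r.$$

The subspace $P=F'+\mathbb Ry$ therefore has dimension $r+1$ and depth at most $D_0$. It is admissible, because $\gamma_r(1+4e^\ell)\le\gamma_{r+1}$.

We have $w_{k+1}=(g_{k+1}w_k-f)/|g_{k+1}y_k|$, where $f$ is the projection of $g_{k+1}w_k$ onto $F'_{k+1}$. The numerator is the image of a vector in $w_k+F'_k\subset P_k$, and every such vector has norm at least $|w_k|$. Hence $|w_{k+1}|\ge e^{-K'}|w_k|$, with $K'>0$ independent of $L_r$.

Fix $L'\ge L_{r+1}$ so large that $(K'+2)K_{r+1}L'e^{-\beta_0L'}\le1$, and define

$$\Theta_k=\log\max\{|w_k|_E,\ e^{-L'-1}|w_k|\}.$$

Then $\Theta_k\le0$ and $\Theta_0\ge-D_0-\log2$. For $k<\min\{\sigma(F),\sigma(F')\}$, we distinguish two cases.

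Suppose first that $|w_k|_E\ge e^{-L'-1}|w_k|$. Both $F_k$ and $F_k'$ have depth greater than $L_r$. For $\ell\ge L_r$, (10) gives

$$|f|_E\le Ke^{-L_r}|w_k|,\qquad|g_{k+1}y_k|\le\|a_{k+1}|_E\|(1+Ke^{-L_r}).$$

Combining this with (9) for $w_k$, we get

$$|w_{k+1}|_E\ge e^{\zeta(u)}(1-Ke^{L'-L_r})|w_k|_E,$$

where $u$ is $\mathcal F_k$-measurable. Choose $L_r\ge L'+1$ so that $Ke^{L'-L_r}\le1/2$. The conditional mean of $\Theta_{k+1}-\Theta_k$ is then at least 2.

Suppose instead that $|w_k|_E<e^{-L'-1}|w_k|$. Then $\Theta_{k+1}\ge\Theta_k-K'$. Moreover, $P_k$ is the orthogonal sum of $F_k'$ and $\mathbb Rw_k$, so its unit vectors are within $e^{-L_r}+e^{-L'-1}<e^{-L'}$ of the equator. Thus $D(q_k,P_k)>L'$.

In both cases,

$$\mathbb E[\Theta_{k+1}-\Theta_k\mid\mathcal F_k]\ge2-(K'+2)\,\mathbb I_{\{D(q_k,P_k)>L'\}}.$$

Sum up to $\nu=\min\{\sigma(F),\sigma(F'),M\}$, and apply the induction hypothesis to $P$. This gives

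$$D_0+\log2\ge\mathbb E_q\nu-K(1+D_0).$$

Letting $M\to\infty$ proves (14).

*Step 2: from two subspaces to one.* Until time $\sigma(F)$, the process $\min\{D_k,D_0+1\}$ is a nonnegative supermartingale. By (11), its drift is at most $-1$ when $D_k\le D_0+1$. Therefore

$$\mathbb E_q\#\{k<\sigma(F):D_k\le D_0+1\}\le D_0. \tag{15}$$

Fix $M$ and run the mode chain in stationarity. At each time $j\in\{0,\dots,M-1\}$ with $q_j=q$, release a copy of $F$. All copies are driven by the same inputs, and a copy is removed when its depth first becomes at most $L_r$. Let $Z$ be the number of copies present at time $M-1$. With $T_M=\mathbb E_q\min\{\sigma(F),M\}$, we have $\mathbb EZ=\pi_qT_M$.

Put $p_l(F')=\mathbb P_q(\sigma(F)>l,\ \sigma(F')>l)$. Index each pair of release times $i<j$ by $k=j-i$ and $l=M-1-j$. The Markov property gives

$$\mathbb E\binom Z2\le\pi_q\sum_{k=1}^{M-1}\mathbb E_q\Big[\mathbb I_{\{\sigma(F)>k,\ q_k=q\}}\sum_{l=0}^{M-1}p_l(F_k)\Big].$$

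If $D_k>D_0+1$, the inner sum is at most $K(1+D_0)$ by (14), and the expected number of such terms is at most $T_M$. Otherwise the inner sum is at most $T_M$, and the expected number of such terms is at most $D_0$ by (15). Hence

$$(\pi_qT_M)^2\le\mathbb EZ^2=\mathbb EZ+2\,\mathbb E\binom Z2\le K(1+D_0)\,\pi_qT_M.$$

Since $\min_q\pi_q>0$, letting $M\to\infty$ proves (13).

*Step 3: excursions.* By (13), the times before $\sigma(F)$ contribute at most $K(1+D_0)$ to (12). Every other time counted in (12) lies in an excursion above $L_r$ that follows a time $j<\nu$ with $D_j\le L_r$.

Given $\mathcal F_j$, this excursion starts at depth at most $L_r+K$. By (11), it exceeds $L$ with probability at most $Ke^{-\beta_0L}$. When it first does so, its depth is at most $L+K\le\ell$, so its expected remaining duration is at most $KL$ by (13). Summing over $j$, and using $\{j<\nu\}\in\mathcal F_j$, proves (12). ∎

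### 5.4 A Composite Function and the Proof of Proposition 1

Let $s\in(0,1]$ be a small constant, no larger than the Hölder exponent of $\psi$. Put $\eta=\kappa^{s/2}$ and define

$$V(q,x)=|\bar x|^se^{s\psi(q,\bar x)}+\eta|x|^s,\qquad x\in X,$$

where the first term is zero if $\bar x=0$. This function is homogeneous of degree $s$ and globally $s$-Hölder, with a constant independent of $\eta\le1$.

For unit $x$, set $R=V(q^+,ax)/V(q,x)$. Then

$$R=(1-\omega)e^{s\Delta_1}+\omega e^{s\Delta_2},\qquad\omega=\frac{\eta}{V(q,x)}\le\min\{1,K\eta|\bar x|^{-s}\}.$$

Here $\Delta_2=\log|ax|$, and $\Delta_1$ is the increment of $\log|\bar x|+\psi$. The latter is bounded and has mean $\lambda$ by Lemma 2. If $\bar x=0$, take $\Delta_1=\lambda$. Thus $1/K\le R\le K$, and

$$\log R=s\Delta_1+\log\big(1+\omega(e^{s(\Delta_2-\Delta_1)}-1)\big).$$

The last term is $O(\omega)$. If $|\bar x|$ is below a small constant, then (7) gives $\mathbb E_q(\Delta_2-\Delta_1)\le-1$. For small $s$, (F3) and Jensen's inequality then show that the last term has nonpositive mean. If $|\bar x|$ is above that constant, then $\omega\le K\eta$. Consequently,

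$$s\lambda-K\min\{1,\eta|\bar x|^{-s}\}\le\mathbb E_q\log R\le s\lambda+K\eta. \tag{16}$$

Extend $R$ to $x\ne0$ by scaling. For $x=0$, use its value at a fixed unit vector.

*Proof of (a).* Start from a unit vector $y_0\in\bar X_{q_0}$, and let $x_k$ be the projection of $g^{(k)}y_0$ onto $X$. By induction, $x_k\ne0$, $|g^{(k)}y_0|_X\le K\kappa|x_k|$, and $|x_{k+1}-a_{k+1}x_k|\le K\kappa|x_k|$. Since $\kappa^s/\eta=\eta$, Hölder continuity gives

$$\log V(q_{k+1},x_{k+1})-\log V(q_k,x_k)\ge\log R-K\eta.$$

If $n_E=0$, then $\bar x_k=x_k$ and the error in the lower bound (16) is at most $K\eta$.

If $n_E\ge1$, apply Lemma 3 to $F=\mathbb Ry_0$, with $L=\ell/2$ and deterministic $\nu\to\infty$. The long-run expected fraction of times with $D_k>\ell/2$ is at most $K\ell e^{-\beta_0\ell/2}$. At all other times, $|\bar x_k|\ge\frac12e^{-\ell/2}|x_k|$, so the error in (16) is at most $K\eta e^{s\ell/2}\le Ke^{-s\ell}$.

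All these errors are $O(\kappa^\beta)$ for some $\beta>0$. Sum the increments, use $V(q_k,x_k)\le K\|g^{(k)}\|^s$, and apply (1). This proves (a).

*Proof of (b).* Write $y=x+z$ with $x\in X$ and $z\perp X$, and define the composite function

$$\mathcal E(q,y)=V(q,x)+K_*|z|^s.$$

Put $\delta=\|g-h\|$. The component of $gy$ in $X$ is $ax+O(|z|+\delta|y|)$, and the orthogonal component has norm at most $\delta|y|$. Hence

$$\mathcal E(q^+,gy)\le R\,V(q,x)+K|z|^s+K(1+K_*)\delta^s|y|^s.$$

Fix $K_*\ge1$ so large that $K\le RK_*$ always holds. Since $\mathcal E(q,y)\ge\eta|y|^s$, we obtain

$$\mathcal E(q^+,gy)\le R\,(1+K\delta^s/\eta)\,\mathcal E(q,y).$$

Iterate this inequality. Apply (16) and the law of large numbers for bounded martingale differences to the terms $\log R$. Apply the ergodic theorem to the terms $\delta^s$, whose mean is at most $\kappa^s=\eta^2$. For each $y$, we get

$$\limsup_k\tfrac1k\log|g^{(k)}y|\le\lambda+K\eta\quad\text{almost surely}.$$

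Taking $y$ in a basis proves (b). ∎

### 5.5 Proofs of Theorems 2 and 3

By Theorem 1, if $\tilde\lambda_1\ne0$ then $\lambda_1(\varepsilon)$ has the same sign for all small $\varepsilon$. From now on $\varepsilon$ is fixed, and constants may depend on it. Theorem 2 follows from the next lemma, whose proof applies equally to the reduced system.

**Lemma 4.** *Let $g=g^\varepsilon$ and $\lambda=\lambda_1(g)\in[-\infty,\infty)$.*

*(a) If $\lambda<0$, then (2) has a bounded, relatively open UGR set, and $\tilde{\mathcal A}$ is UGASp when $b=0$.*

*(b) If $\lambda>0$, then no bounded set is UGR, and solutions from almost every initial $y$ tend to infinity almost surely.*

*Proof.* The initial flow is an invertible linear map of bounded norm, so we may start at $\tau=0$. Let $y_k$ be the state at the end of the flow interval after the $k$-th jump. Then $y_k=g^{(k)}y_0+b_k$, where $b_k$ does not depend on $y_0$.

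(a) For some $N$, the variable $\max\{\log\|g^{(N)}\|,-N\}$ has mean at most $-1$ from every mode. By (F3), there are $s,\rho\in(0,1)$ with

$$\mathbb E_q\|g^{(N)}\|^s\le\rho\quad\text{for all }q. \tag{17}$$

When $b=0$, it follows that

$$\mathbb E_q\sum_{j\ge k}\sup_t|y(t,j)|^s\le K\rho^{k/N}|y_0|^s.$$

Since $t\le(j+1)T$ along solutions, Markov's inequality gives UGASp. For bounded $b$, we have $\mathbb E[|y_{k+N}|^s\mid\mathcal F_k]\le\rho|y_k|^s+K$. By optional stopping, a sufficiently large ball is reached after at most $K(1+|y_0|^s)$ jumps on average. This gives UGR.

(b) Fix $r>0$ and put $r_k=re^{k\lambda/2}$. The sum $\Sigma=\sum_{k\ge0}r_k/\|g^{(k)}\|$ is almost surely finite. For fixed inputs, the set of $y_0$ with $|y_k|\le r_k$ lies in a slab of width $2r_k/\|g^{(k)}\|$. The Borel–Cantelli lemma and Fubini's theorem give $|y_k|\to\infty$ almost surely, for almost every $y_0$.

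If $y_0$ is uniform in a ball of radius $r'$, the probability that $|y_k|\le r$ for some $k$ is at most $\mathbb E_q\min\{1,K\Sigma/r'\}$. This tends to zero as $r'\to\infty$. Since $r$ is arbitrary and $|y_k|\le K|y(t,k)|$ throughout the $k$-th flow interval, both claims follow. ∎

*Proof of Theorem 3.* By Gronwall's inequality, while $y_k$ is small the solution has norm at most $K|y_k|$ during the next step, and

$$|y_{k+1}-g_{k+1}y_k|\le K|y_k|^2. \tag{18}$$

(a) By (17) and (18), there is $\rho'<1$ such that, for every sufficiently small $r$,

$$\mathbb E[|y_{k+N}|^s\mid\mathcal F_k]\le\rho'|y_k|^s\quad\text{when }|y_k|\le r.$$

The supermartingale inequality gives $\mathbb P_q(\sup_i|y_{iN}|>r)\le(|y_0|/r)^s$. On the complementary event, $\sum_i|y_{iN}|^s$ is almost surely finite. This proves (a).

(b) Here $\lambda=\lambda_1(g)>0$. Use a two-sided stationary version of the cocycle, and put

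$$Z_k=\sup_{i\le j\le k}\|g_j\cdots g_{i+1}\|\,e^{-\lambda(j-i)-\lambda(k-i)/4}.$$

This stationary sequence is almost surely finite. To see this, choose $N$ so that $f_l=N^{-1}\log^+\|g_{l+N}\cdots g_{l+1}\|$ has mean at most $9\lambda/8$. Splitting a product into blocks and averaging over the $N$ offsets gives

$$\log\|g_j\cdots g_{i+1}\|\le K+\sum_{i\le l<j}f_l.$$

Birkhoff's theorem, applied backward from $k$, bounds the sum by $\frac98\lambda(j-i)+o(k-i)$, uniformly in $j$. Hence $Z_k<\infty$.

The slab argument of Lemma 4, with $r_k=k^{-2}\|g^{(k)}\|$, gives a deterministic vector $y$ with $k^{-1}\log|g^{(k)}y|\to\lambda$ almost surely. The sequence $\log|g^{(k)}y|-\frac34\lambda k$ grows linearly, and its increments are bounded above. Its record times therefore have lower density at least some deterministic $c>0$, as in Pliss's lemma.

Choose $Z^*$ with $\mathbb P(Z_0>Z^*)\le c/2$. Call $k$ *good* if it is a record time and $Z_k\le Z^*$. Good times have lower density at least $c/2$.

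Fix a small $r>0$. Call $t>0$ *favorable* if some good $k$ satisfies

$$re^{-\lambda/2}\le e^{-t}|g^{(k)}y|\le r.$$

Distinct good times give disjoint intervals of length $\lambda/2$, located at $\lambda k+o(k)$. So the favorable $t$ have lower density at least $c/4$ almost surely. By Fatou's lemma and Fubini's theorem, there are arbitrarily large deterministic $t$ that are favorable with probability at least $c/8$.

For such a $t$, start at $y_0=e^{-t}y$ and put $w_j=g^{(j)}y_0$. On the favorable event, take the corresponding $k$. The record property gives $|w_j|\le re^{-3\lambda(k-j)/4}$ for $j\le k$. We claim that

$$|y_j-w_j|\le\tfrac12re^{-\lambda/2}e^{-3\lambda(k-j)/4},\qquad 0\le j\le k.$$

If this holds at all earlier indices, then (18) gives

$$|y_j-w_j|\le KZ^*r^2\sum_{i<j}e^{\lambda(j-i)+\frac14\lambda(k-i)-\frac32\lambda(k-i)}\le KZ^*r^2e^{-\lambda(k-j)}.$$

For $r$ small, independently of $t$ and $k$, this closes the induction. Hence $|y_k|\ge\frac12re^{-\lambda/2}$.

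Thus, for some initial mode, solutions starting arbitrarily close to $\tilde{\mathcal A}$ leave a fixed neighborhood of it with probability at least $c/8$. ∎

## 6. Conclusions

For timer-driven linear SP-SHDS satisfying Assumptions 1–3, the reduced system determines the limit of every slow Lyapunov exponent. When its top exponent is nonzero, it decides stability in probability and recurrence for all small $\varepsilon$, as well as local stability under quadratically small nonlinearities. For finite irreducible Markov jump systems, only the Hurwitz condition on the boundary layers needs to be checked. The results do not give an explicit $\varepsilon^*$ or a two-sided rate for individual multiple exponents. They also leave open stability in the critical case $\tilde\lambda_1=0$, state-triggered jumps, and set-valued dynamics.
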